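# Optimal sample complexity of the inverse problem for gene networks under random switching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much time series data identifies a continuous-time switching network of $N$ genes with $K\ge2$ regulators each. We use the random switching model of Perkins, Hallett and Glass, who bounded the expected number of switches by $O(2^KN\log N)$ for random regulation functions. We prove that $O(2^KN(1+K^{-1}\log N))$ switches suffice for every network, and that this order is necessary when the regulators are random. If the network is sampled with period $\delta$, the corresponding number of samples has order $2^K\ln(N2^K)/(1-e^{-K\delta})$. For random networks with $K\to\infty$, the leading constant in this expression is $1$ when $2^K\ge(2+\varepsilon)\log_2N$, and $3.864\ldots$ when $2^K=o(\log N)$. In the first regime, a suitable period attains the smallest sample size of any period, to first order, with polynomial computation.

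*Keywords:* Genetic network; Switching network; Inverse problem; Sample complexity; Random walk; Sampling period

## 1. Introduction

Continuous-time switching networks describe gene expression by differential equations whose production terms are Boolean functions of a few regulators (Glass, 1975). The inverse problem asks for these regulators and functions, given a time series. Genes typically cross their thresholds one at a time, so successive observations are strongly dependent, and bounds for independent samples (Akutsu et al., 1999) do not apply.

Perkins et al. (2006) modelled this dependence by letting a uniformly random gene switch at each step. For random networks they bounded the expected number of switches by $O(2^KN\log N)$. Their lower bound had order $2^K+K\log(N/K)$. They also asked how the answer depends on the sampling period, and whether saving samples must cost computation.

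In learning theory, a function of few variables is called a junta. Efficient learning from random walks was studied by Bshouty et al. (2005), and for juntas by Arpe and Mossel (2008), Kanade and Mossel (2015) and Cornacchia et al. (2026). That work concerns algorithms, and we know of no improvement in it of the order $2^KN\log N$ for exact identification of a network. Bshouty and Costa (2017) treat states chosen by the experimenter, and Abul et al. (2006) give lower bounds for Boolean network time series. For linear stochastic equations, Bento et al. (2010) showed that the duration of observation, rather than the number of samples, governs inference at high sampling rates.

We work in the model of Perkins et al. (2006), with time scaled so that each gene switches at rate one. Put

$$L=\ln(N2^K),\qquad \tau=\frac{2^K}{1-e^{-K\delta}}.$$

In Section 5 we prove that every network is identified, in expectation, from

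$$O(2^KNL/K)\ \text{switches},\qquad\text{or from}\qquad O(\tau L)\ \text{samples at period }\delta. \tag{1}$$

Both orders are necessary when the regulators are random. The first improves the earlier bound by a factor of order $\min(K,\log N)$, and equals $O(2^KN)$ once $K\ge\ln N$.

We then find the leading constants in (1) as $K\to\infty$. For random networks with $2^K\ge(2+\varepsilon)\log_2N$, the constant is $1$. For $K=o(\log N)$, the worst-case constant is $3.864\ldots$, and random networks attain it when $2^K=o(\log N)$. Section 6 gives a polynomial-time algorithm for the first regime when $\delta\le1/10$.

The earlier analysis waits until each regulator is seen to switch its target. For an AND function, a given regulator does this on only one switch in $2^{K-1}N$. Our upper bound avoids waiting for these events. It shows that a candidate regulator set with $d$ wrong members is refuted at a rate proportional to $d$, which compensates for the number of such sets.

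## 2. Switching networks and random switching

Let $2\le K<N$. Gene $i$ has a set $S_i$ of $K$ regulators among the other genes, and a function $f_i:\{0,1\}^{S_i}\to\{0,1\}$ that depends on all of them. Its expression level obeys

$$\frac{dx_i}{dt}=f_i(X_{S_i})-x_i,\qquad X_j=\mathbf 1[x_j\ge\tfrac12]. \tag{2}$$

A *row* of gene $i$ is an element of $\{0,1\}^{S_i}$, and its *output* is the value of $f_i$. A *sensitive pair* for regulator $j$ consists of two rows that differ only at $j$ and have different outputs.

The regulators are *random* if the $S_i$ are independent and uniform, and are chosen independently of the truth tables. In a *random network*, the truth tables are also independent and uniform among those that depend on all $K$ inputs.

In the *random switching model*, the Boolean trajectory of (2) is replaced by the following process. From an arbitrary fixed initial state, each $X_j$ changes at the times of its own Poisson process of rate one, independently of the network. The successive switching genes are then independent and uniform, as assumed by Perkins et al. (2006). All our results except Proposition 1 concern this model.

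Limits are taken as $N\to\infty$, with $K$, $\delta$ and the network allowed to depend on $N$. "With high probability" means with probability tending to one. The letters $c,C$ denote positive absolute constants, and $\varepsilon>0$ is arbitrary but fixed.

## 3. The inverse problem

A sample consists of the state $X$ and all production rates $f_i(X_{S_i})$. A set $S'$ of genes is *consistent* for gene $i$ if the observed values of $f_i$ are a function of the observed values of $X_{S'}$. Gene $i$ is *identified* if all its rows have been observed and $S_i$ is its only consistent set of size at most $K$. The data are *sufficient* if every gene is identified. This is the criterion of Perkins et al. (2006).

When every switch is observed, let $Z$ be the number of switches until the data are sufficient. When samples are taken at times $0,\delta,2\delta,\ldots$, call each interval a *step*, and let $M$ be the number of steps until the data are sufficient. Let $M_{\rm cov}\le M$ be the number of steps until all rows of all genes have been observed.

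A *rival* of $S=S_i$ is a set $S'\ne S$ of exactly $K$ genes. Any other consistent set of size at most $K$ omits some regulator, and can be enlarged to a consistent rival. It therefore suffices to refute rivals. Following the decomposition of Damaschke (2000), write

$$A=S\cap S',\qquad D=S\setminus S',\qquad B=S'\setminus S,\qquad d=|D|=|B|.$$

For each $d\ge1$, the number of pairs consisting of a gene and a rival is at most

$$N(KN)^d\le e^{(d+1)L}. \tag{3}$$

## 4. Dynamical properties of the sampled time series

Put

$$\theta=e^{-2\delta},\qquad p=\frac{1-\theta}{2},\qquad \kappa=1-e^{-K\delta},\qquad g=\frac1{1-\theta},\qquad \ell=\lceil K/\delta\rceil.$$

In one step, each gene changes independently with probability $p$. We call this Markov chain the *walk*. Since $\kappa\le\min(1,K\delta)$, we have $\ell\le2K^22^{-K}\tau$.

After $n\ge\ell$ steps, a gene takes its two values with probabilities $(1\pm\theta^n)/2$, where $\theta^n\le e^{-2K}$. Hence, from any starting state, every pattern on $k\le2K$ genes then has probability between

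$$(1-e^{-K})2^{-k}\quad\text{and}\quad(1+e^{-K})2^{-k}. \tag{4}$$

For a nonempty set $H\subseteq\{0,1\}^k$, let $q_H(n)$ be the probability that the walk on $k$ genes, started uniformly, avoids $H$ at steps $0,\ldots,n$. The *density* of $H$ is $|H|2^{-k}$. Let $\chi_T(x)=(-1)^{\sum_{j\in T}x_j}$, let $\bar\chi_T$ be its average over $H$, and define

$$G(H)=\sum_{T\ne\emptyset}\frac{\bar\chi_T^{\,2}}{1-\theta^{|T|}}.$$

Write $G$ and $q(n)$ for the values at a single point of $\{0,1\}^K$. They do not depend on the point. The next two lemmas are proved in the appendices.

**Lemma 1.**

*(a) $q_H(n)\le\exp(-n/(G(H)+g))$.*

*(b) $q(n)\ge(1-g/G)\exp(-n/(G-1))\ge\frac12e^{-6n/\tau}$. Moreover $g\le K2^{-K}\tau$, and $G/\tau\to1$ as $K\to\infty$, uniformly in $\delta$.*

*(c) There is an absolute $c_0>0$ with the following property. Suppose $k\le2K$, $1\le r\le K^3$, and $H$ has density at least $r2^{-K-1}$. From any starting state, the walk avoids $H$ at steps $\ell,\ldots,\ell+n$ with probability at most $2e^{-c_0rn/\tau}$.*

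An *entrance* to a pattern is a step that ends at the pattern and begins elsewhere. A *short block* consists of $w=\lceil\tau/\sqrt K\rceil$ consecutive steps. Put $h=w/\tau$.

**Lemma 2.** *Let $K\to\infty$, fix $d\ge0$, and consider entrances to a pattern on $K-d$ genes during a short block. The following hold uniformly in $\delta$ and in the starting state.*

*(a) The expected number of entrances is $(1+o(1))2^dh$. The expected number in the first $\ell$ steps is $O(1/K)$.*

*(b) The probability of at least $k$ entrances is at most $((1+o(1))2^dh)^k$, for all $k\ge1$.*

*(c) With probability $(1+o(1))2^dh$, there is exactly one entrance and it occurs after the first $\ell$ steps.*

## 5. The amount of data needed

### 5.1. Lower bounds

Our first bound needs no model of the dynamics. In particular, it applies to solutions of (2) without simultaneous switches.

**Proposition 1.** *For random regulators, the following holds with probability at least $0.99$. Every sequence of states that changes one gene at a time and shows all rows has at least $N(2^K-1)/(10K)$ switches.*

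*Proof.* Given that $j$ regulates $i$, its number of other targets is binomial with mean below $K$. By Chernoff's bound, this number is at least $5K$ with probability at most $e^{-4K}$. So gene $i$ has a regulator with more than $5K$ targets with probability at most $Ke^{-4K}<0.001$. By Markov's inequality, with probability at least $0.99$, at least $N/2$ genes have no such regulator. Each needs $2^K-1$ switches among its regulators, and one switch serves at most $5K$ of them. ∎

Random switching requires more data. The next bound extends the classical lower bound on the cover time of one cube (see Matthews, 1989) to many cubes and to every sampling period.

**Proposition 2.** *For random regulators, $M_{\rm cov}\ge\tau L/12$ with high probability. If $K\to\infty$, then $M_{\rm cov}\ge(1-\varepsilon)\tau L$ with high probability.*

*Proof.* Among any $N'\to\infty$ prescribed genes there are, with high probability,

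$$J=\lceil N'/(4K^2)\rceil\ \text{ genes with pairwise disjoint regulator sets}. \tag{5}$$

To see this, reveal the sets in turn, keeping each one that is disjoint from those already kept. Until $J$ have been kept, each new set is kept with conditional probability at least $1/2$. Since $J\le N'/16+1$, (5) follows.

Take $N'=N$ and condition on the regulators. The law of $M_{\rm cov}$ does not depend on the initial state, so start uniformly. The walks on the $J$ sets are independent. By passing to subsequences, it is enough to treat three cases.

*Bounded $K$.* Take $n=\lfloor\tau L/12\rfloor$. Then $Jq(n)\ge Je^{-L/2}/2\to\infty$. Choose one row for each of the $J$ genes. With high probability, one of these rows is unobserved after $n$ steps.

*$K\to\infty$ and $L\ge K^2$.* Take $n=\lfloor(1-\varepsilon)\tau L\rfloor$. Lemma 1(b) gives $q(n)\ge e^{-(1-\varepsilon+o(1))L}$. Also $\ln J=(1-o(1))L$. Again $Jq(n)\to\infty$.

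*$K\to\infty$ and $L<K^2$.* Take the same $n$, and let $U$ count the unobserved rows of the $J$ genes. For large $N$,

$$EU=J2^Kq(n)\ge e^{\varepsilon L/2}\ge2^{\varepsilon K/2}.$$

For two rows $u,v$ we have

$$G(\{u,v\})=\frac{G+\Gamma(u\oplus v)}2,\qquad \Gamma(x)=\sum_{T\ne\emptyset}\frac{\chi_T(x)}{1-\theta^{|T|}}.$$

Parseval's identity gives $\sum_x\Gamma(x)^2\le4^Kg^2\le K^2\tau^2$. So for each $u$, at most $K^8$ rows $v$ have $\Gamma(u\oplus v)>\tau/K^3$. For these we use $q_{\{u,v\}}(n)\le q(n)$. For the others, Lemma 1 and $n/G=O(K^2)$ give

$$q_{\{u,v\}}(n)\le\exp\left(-\frac{2n}{G}\bigl(1-O(K^{-3})\bigr)\right)\le(1+o(1))q(n)^2.$$

Thus $\operatorname{Var}U\le K^8EU+o((EU)^2)=o((EU)^2)$, and $U>0$ with high probability. ∎

### 5.2. An upper bound for every network

Fix a gene and a rival $S'$. Call a row $u$ *minor* if at least half of the rows that agree with $u$ on $A$ have the opposite output. Every sensitive pair for a regulator in $D$ contains a minor row.

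We split the time series into two stages. A pattern on $S'$ is *marked* if it is observed in the first stage together with a minor row.

**Lemma 3.** *Condition on a first stage that marks at least $r$ patterns, where $1\le r\le K^3$. After a second stage of $\ell+n$ steps, $S'$ is consistent with probability at most $2e^{-c_0rn/\tau}$.*

*Proof.* For each marked pattern, choose a minor row observed with it. The rival is refuted if the pattern recurs with the opposite output. Because the row is minor, the states that do this have density at least $2^{-K-1}$ in $\{0,1\}^{S\cup S'}$. Different patterns give disjoint sets of states. Apply Lemma 1(c) to their union. ∎

**Theorem 1.** *For every network, every $\delta>0$ and every $x\ge L$,*

$$\Pr(M>C\tau x)\le Ce^{-x}.$$

*In particular $EM=O(\tau L)$. For random regulators, $EM=\Theta(\tau L)$.*

*Proof.* Put $V=\lceil20x\rceil$, so that $V\ge4K$. The first stage has $2V$ blocks of $\ell+\lceil5\tau/c_0\rceil$ steps. The second has $\ell+\lceil V\tau/c_0\rceil$ steps. The total length is $O(\tau x)$.

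Call a row *good* if at least $V$ blocks visit it at least $\ell$ steps after their start. By Lemma 1(c), each block fails to do so with conditional probability at most $e^{-4}$. A row therefore fails to be good with probability at most $2^{2V}e^{-4V}\le e^{-2V}$. All $e^L$ rows of the network are good, except with probability at most $e^{-V}$.

Fix a gene, a rival and a minor row $u$. Condition on a path of the genes in $S$ for which $u$ is good. This determines $V$ visits to $u$, at least $\ell$ steps from each other and from the start. The genes in $B$ are independent of the conditioning.

If fewer than $d$ patterns are marked, the values of $X_B$ at these visits lie in some set of $d-1$ patterns. By (4), this has probability at most

$$2^{d^2}\bigl((1+e^{-K})(d-1)2^{-d}\bigr)^V\le2^{d^2-dV/2}\le2^{-dV/4}.$$

Here we used $(d-1)2^{-d/2}\le3/4$ and $V\ge4d$. If at least $d$ patterns are marked, Lemma 3 bounds the probability of remaining consistent by $2e^{-dV}$.

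Hence the probability that $u$ is good and the rival remains consistent is at most $3e^{-3dx}$. By (3), the data are insufficient with probability at most

$$e^{-V}+3\sum_{d\ge1}e^{(d+1)L-3dx}\le Ce^{-x}.$$

Integrating the tail bounds $EM$ from above. Proposition 2 gives the lower bound. ∎

### 5.3. The constant when regulators have many sensitive pairs

A regulator can have up to $2^{K-1}$ sensitive pairs. A polynomial number already makes the observation of all rows the only obstacle.

**Theorem 2.** *Let $K\to\infty$ and let the regulators be random. Suppose every regulator of every gene has at least $K^3$ sensitive pairs. Then $M=M_{\rm cov}$ with high probability, and $M/(\tau L)\to1$ in probability.*

*Proof.* Use two stages of $\ell+\lceil\tau L/\sqrt K\rceil$ steps each, and fix a gene and a rival. The sensitive pairs of one regulator in $D$ are disjoint, so there are at least $K^3$ minor rows.

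Suppose fewer than $K^2$ patterns are marked. They lie in one of at most $2^{K^3}$ sets $R$ of $K^2$ patterns. The first stage then avoids every state whose row is minor and whose pattern on $S'$ is outside $R$. These states have density at least $(K^3-K^2)2^{-K}\ge K^32^{-K-1}$.

By Lemmas 1(c) and 3, the rival remains consistent with probability at most

$$2^{K^3+1}e^{-c_0K^{5/2}L}+2e^{-c_0K^{3/2}L}=o(e^{-(K+1)L}),$$

because $L\ge K\ln2$. There are at most $N^{K+1}$ pairs of a gene and a rival. With high probability, all rivals are therefore refuted within $o(\tau L)$ steps.

By Proposition 2, with high probability $M=M_{\rm cov}\ge(1-\varepsilon)\tau L$. Finally, Lemma 1(a) gives $\Pr(M_{\rm cov}>n)\le e^{L-n/(G+g)}$, which tends to zero for $n=\lfloor(1+\varepsilon)\tau L\rfloor$. ∎

### 5.4. The constant in the worst case

Put $\beta=1/\ln2$ and $I(x,y)=x-y-y\ln(x/y)$. Let $\gamma=3.864\ldots$ be the solution of

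$$I(\gamma,\beta)=1,\qquad\gamma>\beta.$$

The constant has a simple meaning. A Poisson variable with mean $\gamma\ln N$ falls below $\log_2N$ with probability $N^{-1+o(1)}$.

**Theorem 3.** *Let $K\to\infty$ with $K=o(\log N)$.*

*(a) For every network, $M\le(\gamma+\varepsilon)\tau L$ with high probability.*

*(b) If the regulators are random and $N^{1-o(1)}$ genes have the AND function, then $M\ge(\gamma-\varepsilon)\tau L$ with high probability.*

*Proof of (a).* Choose a small $\eta>0$ with $I(\gamma+\varepsilon,(1+\eta)\beta)>1$. Put $V=\lceil(1+\eta)\beta L\rceil$, so that $2^{-V}\le e^{-(1+\eta)L}$. Choose an integer $\lambda\ge3/(c_0\varepsilon)$, and then a constant $d_0$ such that

$$(2\lambda d\,2^{-d})^{(1+\eta)\beta}\le e^{-(1+\eta/2)d-1}\qquad\text{for all }d>d_0. \tag{6}$$

The first stage has $\lceil(\gamma+\varepsilon)L/h\rceil$ short blocks, and the second has $\ell+\lceil\varepsilon\tau L\rceil$ steps.

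Consider a gene $i$, a row $u$, and a set $D\subseteq S_i$ with $0\le|D|\le d_0$. Put $A=S_i\setminus D$. A block *hits* $(i,D,u)$ if $X_A$ enters $u_A$ exactly once, this happens after the first $\ell$ steps, and the row at that moment is $u$. The genes in $A$ and $D$ are independent. By Lemma 2(c) and (4), a block hits with conditional probability $(1+o(1))h$.

Chernoff's bound shows that there are fewer than $V$ hits with probability at most

$$\exp\bigl(-(I(\gamma+\varepsilon,(1+\eta)\beta)-o(1))L\bigr).$$

There are $e^{(1+o(1))L}$ triples, so with high probability each has at least $V$ hits. To treat a gene and a rival, we condition only on a path of $S_i$ for which this holds for the triples of gene $i$. The genes in $B$ remain independent of the conditioning.

Suppose $d\le d_0$. Choose a pattern on $A$ for which $f_i$ is not constant. Say that $k$ of the $2^d$ rows extending it have output one, so $0<k<2^d$. Take $V$ hits for each of these rows. They lie in different blocks and are at least $\ell$ steps apart.

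Consider a function on $\{0,1\}^B$ that equals one on a fraction $s$ of the patterns. By (4), it matches all these outputs with probability at most

$$(1+e^{-K})^{2^dV}\bigl(s^k(1-s)^{2^d-k}\bigr)^V\le e^{o(L)}2^{-(d+1)V}.$$

Indeed, the inner product is largest at $s=k2^{-d}$. That maximum is largest at $k=1$, where it equals $2^{-d}(1-2^{-d})^{2^d-1}\le2^{-d-1}$. There are boundedly many functions on $\{0,1\}^B$. By (3), the rivals with $d\le d_0$ contribute probability $o(1)$.

Suppose $d>d_0$. Take a minor row $u$ and $V$ hits of $(i,\emptyset,u)$. As in Theorem 1, the probability that fewer than $\lambda d$ patterns are marked is at most

$$2^{\lambda d^2}(2\lambda d\,2^{-d})^V\le e^{-(d+1)L-(\eta/2-o(1))dL}.$$

This uses (6) and $d\le K=o(L)$. If at least $\lambda d$ are marked, Lemma 3 gives the bound $2e^{-3dL}$. By (3), these rivals also contribute $o(1)$.

The two stages have total length $(\gamma+2\varepsilon+o(1))\tau L$. Since $\varepsilon$ is arbitrary, (a) follows.

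*Proof of (b).* Here $L=(1+o(1))\ln N$. Fix $\gamma'\in(\beta,\gamma)$, and choose $\beta'<\beta$ so close to $\beta$ that $I(\gamma',\beta')<1$. Fix an integer $d$ with

$$d(1-\beta'\ln2)>3\gamma'+3. \tag{7}$$

Observe $m=\lceil\gamma'L/h\rceil$ short blocks, and put $k=\lfloor\beta'L\rfloor$.

For each AND gene $i$, choose a uniform $d$-subset $D$ of $S_i$, and put $A=S_i\setminus D$. Let $u$ be the all-ones row. Call a step *revealing* if it moves, in either direction, between $u$ and another row that equals $u$ on $A$. Let $E_i$ be the event that there are exactly $k$ entrances to $u$ and no revealing steps.

*Some $E_i$ occurs.* By symmetry, an exit from $u$ is revealing with conditional probability at most $d/K$. A block has at most one more exit than entrances. Under the uniform distribution, revealing entrances and revealing exits are equally likely. Lemma 2(a) and (4) therefore show that a block contains a revealing step with probability $O(1/K)=o(h)$, from any starting state.

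Apply Lemma 2 to the whole row $u$. Given the past, a block has no entrance and no revealing step with probability at least $1-(1+o(1))h$. It has exactly one entrance and no revealing step with probability at least $(1-o(1))h$. Hence, given the regulators and $D$,

$$\Pr(E_i)\ge\binom mk\bigl((1-o(1))h\bigr)^k\bigl(1-(1+o(1))h\bigr)^{m-k}=e^{-(I(\gamma',\beta')+o(1))L}.$$

By (5), with high probability $e^{(1-o(1))L}$ of the AND genes have disjoint regulator sets. Their events are conditionally independent, so with high probability one occurs.

*A gene for which $E_i$ occurs is not identified.* We use the counting argument familiar from group testing (see Baldassini et al., 2013). Condition on $A$ and on the path of all genes. Then $D$ is uniform among

$$\binom{N-1-K+d}{d}=e^{(d-o(1))L}$$

sets. Let $Y$ be the number of maximal runs of samples in which $X_A$ is all ones. On $E_i$, the output is zero outside these runs, is constant on each run, and is one on at most $k+1$ runs. The number of such output sequences is at most

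$$\sum_{j\le k+1}\binom Yj\le2^{d(k+1)}(1+2^{-d})^Y.$$

If two choices of $D$ give the same outputs, the gene is identified under neither. So this expression also bounds the number of choices of $D$ for which $E_i$ occurs and gene $i$ is identified.

Put $z=1+2^{-d}$. If $Y'$ counts the entrances of $X_A$ to the all-ones pattern in one block, Lemma 2(b) gives, from any state,

$$Ez^{Y'}\le1+(z-1)\sum_{j\ge1}z^{j-1}(2^{d+1}h)^j\le1+3h.$$

Thus $Ez^Y\le2(1+3h)^m$. By (7),

$$\Pr(E_i\text{ occurs and }i\text{ is identified})\le e^{(d\beta'\ln2+3\gamma'-d+o(1))L}\le e^{-2L}.$$

The sum over $i$ tends to zero. Hence $M>mw\ge\gamma'\tau L$ with high probability. ∎

### 5.5. Random networks, and observation of every switch

**Corollary 1.** *For random networks with $K\to\infty$, the following limits hold in probability and in mean:*

$$\frac{M}{\tau L}\longrightarrow\begin{cases}1,&\text{if }2^K\ge(2+\varepsilon)\log_2N,\\ \gamma,&\text{if }2^K=o(\log N).\end{cases}$$

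*Proof.* For a uniform truth table, the number of sensitive pairs of a regulator is binomial with parameters $2^{K-1}$ and $1/2$. The probability that some regulator has fewer than $2^{K-1}/K$ is at most $K2^{-(1-o(1))2^{K-1}}$. Conditioning on dependence on all inputs multiplies this bound by at most $1+o(1)$. In the first case it is $o(1/N)$, so with high probability

$$\text{every regulator of every gene has at least }2^{K-1}/K\text{ sensitive pairs}. \tag{8}$$

Theorem 2 then applies. In the second case each gene has the AND function with probability at least $2^{-2^K}=N^{-o(1)}$, and Theorem 3 applies. Theorem 1 makes $M/(\tau L)$ uniformly integrable, which gives convergence in mean. ∎

**Corollary 2.** *The bounds and limits for $M$ in Theorems 1–3 and Corollary 1 hold for $Z$ with $\tau$ replaced by $2^KN/K$. In particular,*

$$EZ=O\left(2^KN\left(1+\frac{\log N}{K}\right)\right)$$

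*for every network, and this order is attained for random regulators.*

*Proof.* Let $t_*$ be the time at which continuous observation becomes sufficient. Fix $N$ and $K$. Almost surely, sampling with a small enough period sees every state visited up to $t_*$. Hence $\delta M\to t_*$ as $\delta\to0$, while $\delta\tau\to2^K/K$.

The tail bound of Theorem 1 passes to this limit. So do the statements in probability, since we may let $\delta(N)$ tend to zero as fast as we wish.

Switches form a Poisson process of rate $N$, and $t_*$ is an integrable stopping time. Therefore $EZ=N\,Et_*$. Poisson concentration transfers the tail bound and the statements in probability from $Nt_*$ to $Z$. ∎

## 6. Computational cost

Testing all rivals takes time of order $N^K$ per gene. If the sampling period is at most a small constant, the regulators can instead be found one at a time. The following test uses the noise sensitivity idea of Bshouty et al. (2005).

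**Theorem 4.** *Let $K\to\infty$ and $\delta\le1/10$, and suppose (8) holds. Given $K$, $\delta$ and $n\ge(1+\varepsilon)\tau L$ steps of data, an algorithm recovers the network with high probability using $O(N^2n)$ arithmetic operations.*

*Proof.* By Lemma 1, all rows are observed with high probability, so it suffices to find the regulators. The data span a time of at least $\delta\tau L\ge2^KL/K$. If $\delta<1/K$, thin them to a period between $1/K$ and $2/K$. For this task we may thus assume $1/K\le\delta\le1/10$.

Select $m=\lfloor2^KL/(2K^2)\rfloor$ steps, each preceded by $\ell$ unused steps. For a selected step, let $\xi_j=-1$ if gene $j$ changes and $\xi_j=1$ otherwise. Define

$$W_{ij}=(\theta-\xi_j)\,\mathbf 1[f_i\text{ changes}].$$

Suppose first that the step starts from a uniform state. If $j\notin S_i$, independence and $E\xi_j=\theta$ give $EW_{ij}=0$.

Write $(-1)^{f_i}=\sum_Ta_T\chi_T$. Given $\xi$, the product of its values at the two ends of the step has mean $\sum_Ta_T^2\prod_{k\in T}\xi_k$. For $j\in S_i$ it follows that

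$$EW_{ij}=\frac{1-\theta^2}{2}\sum_{T\ni j}a_T^2\theta^{|T|-1}\ge s,\qquad s=K^{-2}e^{-K/5}.$$

Here $1-\theta^2\ge2/K$ and $\theta^K\ge e^{-K/5}$. Also $\sum_{T\ni j}a_T^2$ is the number of sensitive pairs for $j$ divided by $2^{K-1}$, which is at least $1/K$.

By (4), conditioning on the earlier selected steps changes these means by at most $2e^{-K}=o(s)$. Declare $j$ a regulator of $i$ when the average of $W_{ij}$ exceeds $s/2$. Azuma's inequality bounds the probability of any error by $2N^2e^{-cms^2}$. This tends to zero, because $ms^2/L\ge c\,2^Ke^{-2K/5}K^{-6}\to\infty$. The truth tables are then read from the full data. ∎

Take a random network with $2^K\ge(2+\varepsilon)\log_2N$, and set $\delta=(\ln K)/K$. Then $\tau=(1+o(1))2^K$, so $(1+o(1))2^KL$ samples and polynomial computation suffice. By Proposition 2, no sampling period does better to first order.

## 7. Discussion

Under random switching, with random regulators, the sample complexity changes its behavior near the period $1/K$. For shorter periods the required duration has order $2^KL/K$, however often one samples. For longer periods the required number of samples has order $2^KL$, however long one waits between them. A period of order $1/K$, or one sample per $N/K$ switches, is optimal in both respects up to constant factors. For the random networks of Section 6, a slightly longer period also removes the trade-off between samples and computation suggested by Perkins et al. (2006).

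The two leading constants have different causes. When regulators have many sensitive pairs, it is enough to see each row once. An AND gene gives positive evidence at only one row, and about $\log_2N$ visits to that row may be needed to separate its regulators from other genes.

We have determined the order for every $K\ge2$, but not the constant in every regime. For random networks, the constant remains open for bounded $K$, and when $2^K/\log_2N$ tends to a limit in $(0,2]$. Our upper bounds also retain the random switching assumption, from which trajectories of (2) are known to deviate (Mestl et al., 1997). For the deterministic dynamics we have proved only Proposition 1.

## Appendix A. Proof of Lemma 1

We use the standard spectral approach to hitting times (Aldous and Brown, 1992). Inner products are taken under the uniform distribution. The transition operator $P$ is symmetric, and $P\chi_T=\theta^{|T|}\chi_T$. For $\psi=\sum_T\psi_T\chi_T$, put

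$$\mathcal E(\psi)=\langle\psi,\psi-P\psi\rangle=\sum_T(1-\theta^{|T|})\psi_T^2.$$

Then $\operatorname{Var}\psi\le g\,\mathcal E(\psi)$.

We may assume that $H$ is not the whole cube. Let $P_H$ be $P$ with the rows and columns in $H$ deleted. It is positive semidefinite, and $q_H(n)=\langle\mathbf 1_{H^c},P_H^n\mathbf 1_{H^c}\rangle$. Its largest eigenvalue is $1-\mu$, where $\mu$ is the minimum of $\mathcal E(\psi)/\|\psi\|^2$ over nonzero $\psi$ vanishing on $H$.

(a) Averaging such a $\psi$ over $H$ gives $\psi_\emptyset=-\sum_{T\ne\emptyset}\psi_T\bar\chi_T$. By Cauchy–Schwarz, $\psi_\emptyset^2\le G(H)\mathcal E(\psi)$. Hence $\|\psi\|^2\le(G(H)+g)\mathcal E(\psi)$, and (a) follows from $q_H(n)\le(1-\mu)^n$.

(b) Take $H=\{0\}$. The function $1-\Gamma/G$, with $\Gamma$ as in Proposition 2, vanishes at $0$. It has mean one and $\mathcal E=1/G$, so $\mu\le1/G$. A unit principal eigenfunction of $P_H$, extended by zero, has variance at most $g\mu$. Its squared mean is therefore at least $1-g/G$. All terms in the spectral expansion of $q(n)$ are nonnegative, so

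$$q(n)\ge(1-g/G)(1-1/G)^n\ge(1-g/G)e^{-n/(G-1)}.$$

The function $j\mapsto1-\theta^j$ is increasing and concave. It vanishes at zero and equals $\kappa$ at $K/2$. Thus

$$\min(1,2j/K)\,\kappa\le1-\theta^j\le\max(1,2j/K)\,\kappa. \tag{9}$$

This gives $g\le K2^{-K}\tau$ and $G\ge(2^K-1)/(2\kappa)\ge3\tau/8$. Singleton sets $T$ give $G\ge Kg\ge2$. Together these imply the bound $\frac12e^{-6n/\tau}$.

Finally, $G/\tau$ is the expectation of $\kappa/(1-\theta^j)$ for a binomial $(K,1/2)$ variable $j$, with $j=0$ omitted. By (9), this ratio is at most $K$, and is $1+o(1)$ when $|j-K/2|\le K^{2/3}$. The remaining values have probability $o(1/K)$. Hence $G/\tau\to1$.

(c) By Parseval's identity, $\sum_T\bar\chi_T^{\,2}$ is the reciprocal of the density of $H$. By (9), the sets with $|T|\ge K/50$ contribute at most $50\tau/r$ to $G(H)$. The number of smaller sets, including the empty set, is at most

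$$100^{K/50}(1.01)^{2K}\le e^{K/8}.$$

Each nonempty one contributes at most $g$. Since $r\le K^3$,

$$G(H)+g\le50\tau/r+Ke^{K/8}2^{-K}\tau\le C\tau/r.$$

Apply (a), and use (4) for the state at step $\ell$. ∎

## Appendix B. Proof of Lemma 2

Put $K'=K-d$, and suppose $m$ genes initially disagree with the pattern. Consider the step from $t$ to $t+1$. Let

$$b=\frac{1-\theta^{t+1}}2,\qquad \rho=\frac b{1-b}\le\min(1,2b).$$

An entrance requires some gene to disagree at time $t$ and then change, while all the others agree at time $t+1$. Summing over that gene, and separating those that initially disagree from the rest, bounds the probability by

$$p(1-b)^{K'-1}\bigl(m\rho^{m-1}+K'b\bigr)\le p(1+3Kb)(1-b)^{K'-1}\le Cpe^{-Kb/2}.$$

We have $b\ge\frac14\min(1,2p(t+1))$ and $p\ell\le K+1$. The sum over $t<\ell$ is therefore at most

$$Cp\sum_{t\ge1}e^{-cKpt}+C(K+1)e^{-cK}=O(1/K).$$

For $t\ge\ell$, (4) and the symmetry of $P$ show that the entrance probability is

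$$(1+o(1))2^{-K'}\bigl(1-(1-p)^{K'}\bigr)=(1+o(1))2^d/\tau.$$

To check the last equality uniformly, suppose first that $p\ge K^{-1/2}$. Then $1-(1-p)^{K'}$ and $\kappa$ both tend to one. Otherwise, the exponents $-K'\ln(1-p)$ and $K\delta$ have ratio tending to one. Since $\ell=o(w)$ and $1/K=o(h)$, this proves (a).

By (a), the probability of an entrance within $w$ steps is at most $(1+o(1))2^dh$ from every state. The strong Markov property gives (b). By (b), blocks with two or more entrances contribute $O(h^2)$ to the mean in (a). Entrances in the first $\ell$ steps contribute $o(h)$. This gives (c). ∎
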